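\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{Prop}[theorem]{Proposition}
\newtheorem{Cor}[theorem]{Corollary}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{A Linear-Time Speed-Up Theorem for Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to convert any polynomial-time algorithm for online convex optimization in $n$ dimensions into one that performs $O(n)$ arithmetic operations in every time period. If the given algorithm has regret $\rho\sqrt T$, the new one has expected regret $(1+\eps)\rho\sqrt T$ once $T$ exceeds a polynomial in the parameters of the problem. The given algorithm is a black box, the norm is arbitrary, and the decision set need only admit polynomial-time projections. In particular, over any set with an efficiently computable self-concordant barrier, optimal regret is attainable in time proportional to reading a gradient. With an extra factor $\log T$ in the running time, the algorithm is adaptive on every sub-interval. The conversion is randomized. We prove that a deterministic one would give online matrix-vector multiplication in $O(n\log n)$ amortized time.
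\end{abstract}

\section{Introduction.}

In online convex optimization a player repeatedly selects a point of a convex set and is then charged according to a convex function. The player tries to do nearly as well as the best fixed point. Algorithms with optimal regret are known for many sets and norms, but their iterations are usually expensive: each involves a projection, a linear system, an eigendecomposition or a sampling problem.

Hazan and Megiddo \cite{HM}, following \cite{AHR}, proposed to lower this cost by multiplying the gradient by the inverse Hessian of a barrier. This replaces an optimization problem by a linear system. It leaves open how cheap an iteration can be made, and whether speed must eventually be paid for in regret.

We show that over polynomially long horizons there is no such trade-off. Every bound of the form $\rho\sqrt T$ that can be attained in polynomial time can be attained, up to a factor $1+\eps$, with $O(n)$ operations in each iteration. This is the time needed to read one gradient.

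\subsection{Formal problem statement}

\subsection*{The game.}
Fix a norm $\|\cdot\|$ on $\reals^n$ and a compact convex set $\K$ of diameter $\Delta>0$, one point of which is known. The horizon $T$ is also known. In stage $t$ the player picks $x_t\in\K$ and the adversary picks a convex function $f_t$ on $\K$. The function comes with a subgradient $\nabla f_t(x)$ of dual norm at most $G$ at each $x\in\K$. The adversary knows the whole past, including the player's earlier random choices, but not the random choices of stage $t$. As in \cite{HM}, the player then has access to $f_t$. Our main algorithm reads at most two subgradients of it.

\subsection*{Regret.}
The regret is
\[
 R_T=\max_{u\in\K}\ \sum_{t=1}^T\,[f_t(x_t)-f_t(u)] .
\]
We are given an algorithm $\A$, possibly randomized, for a single horizon $N$. We say that $\A$ has \emph{rate} $\rho$ if its expected regret is at most $\rho\,G\Delta\sqrt N$ on every fixed sequence of $N$ \emph{linear} costs of dual norm at most $G$. Nothing is assumed about how $\A$ works.

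\subsection*{Computational efficiency.}
We count operations on real numbers. These include comparisons, square roots, uniform and Gaussian random draws, and evaluations of the Gaussian distribution function. Three parameters describe the problem.
\begin{itemize}
\item A complete run of $\A$ takes at most $\tau_\A$ operations.
\item A strictly convex quadratic can be minimized over $\K$ in $\tau$ operations, where $\tau\ge n^3$ is an integer. Approximate minimization, for example with a self-concordant barrier, suffices; see the remark ending Section~\ref{sec:main}.
\item We know a Euclidean norm $|\cdot|$ and an integer $D$ with $\|x\|\le|x|\le D\|x\|$. By John's theorem $D=\lceil\sqrt n\,\rceil$ is always possible. For $\ell_p$ and Schatten norms, a multiple of the standard norm achieves this.
\end{itemize}
All work, including the minimizations and the runs of $\A$, is charged to the stages of the game. There is no free preprocessing and no amortization.

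\subsection{Previous algorithms}

\subsection*{Gradient and interior-point algorithms.}
Online gradient descent \cite{Z} has rate $1$ in the Euclidean norm and projects in every stage. The algorithms of \cite{AHR,HM} solve a linear system in every stage.\footnote{The sub-interval guarantee stated in \cite{HM} does not hold for the algorithm given there. Take $\K=[0,1]$, the barrier $-\ln x-\ln(1-x)$, $x_1=\frac12$ and a step size $\eta<1$. Each of $T/2$ stages with cost $x$ increases $1/x_t$ by at least $\eta/2$. Each later stage with cost $-x$ decreases it by at most $\eta$. So $x_t\le\frac12$ for $T/4$ further stages, on which the regret is at least $T/8$. We use the form of the step in \cite{HM}, but not its analysis.} Gatmiry and Mhammedi \cite{GM} invert the Hessian in only a vanishing fraction of the stages. Every stage of their method still needs gradients of the barrier and order $n^2$ further operations.

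\subsection*{Oracle-based algorithms.}
One linear optimization per stage gives regret $O(T^{3/4})$ \cite{HK}, which is optimal for that oracle when the dimension is large compared to $T$ \cite{Agg,WGKT}. Calling a separation oracle in every stage gives regret of order $\sqrt T$, with factors depending on the shape of $\K$ or on $n$ \cite{GK,Mh}. For a polytope with many facets, either oracle costs far more than $n$ operations.

\subsection*{Algorithms that rarely move.}
Updating once in $B$ stages divides the cost of updating by $B$, but multiplies the regret by $\sqrt B$. For deterministic algorithms that move this rarely, the loss is unavoidable \cite{CYLK}. The lazy leader of Kalai and Vempala \cite{KV} optimizes in few stages, but requires linear costs fixed in advance, and its regret is that of the perturbed leader. The extensions to convex costs \cite{SK,AKST} also assume a sequence fixed in advance, and they work with the sum of all past functions.

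\subsection{The contribution and its relation to earlier work}

Our main result, Theorem~\ref{thm:main}, preserves the regret of an \emph{arbitrary} algorithm, including its leading constant up to $1+\eps$, and reduces the worst-case time per stage to $O(n)$. The constant in $O(n)$ is absolute. The complexity of $\K$ and of $\A$ affects only the horizon from which the guarantee applies. That horizon is a polynomial of high degree, which we have not optimized, so the theorem concerns complexity and is not a practical proposal.

It would not be enough to accelerate mirror descent. Mirror descent is nearly universal with respect to regret \cite{SST}, but the general construction of a suitable regularizer in \cite{GSJ} takes time exponential in $n$. We instead run $\A$ on short random sequences and reproduce its average cost in the real game. The number of these runs is bounded independently of $T$.

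Several ingredients have earlier sources. Sampling the endpoints of the axes of an ellipsoid comes from \cite{AHR}. Adding a normal vector to a gradient comes from \cite{CO}, the determinant argument from \cite{HAK}, and the squared distance to a cone as a potential from \cite{Bl}. Reproducing an expectation by trading on increments and their squares underlies the game-theoretic central limit theorem \cite{SV}. Computing moves by simulation is related to random playout \cite{RSS}, and our Gaussian update is a discrete form of stochastic localization \cite{El}.

\section{Preliminaries.}

By translating and scaling, assume $0\in\K$ and $G=\Delta=1$. We use coordinates in which $|\cdot|$ is the standard norm. This costs nothing per stage: the frequent operations will be adding gradients, pairing such a sum with a stored vector, and playing a stored point, and these can be done in the original coordinates. Thus $|g|\le\|g\|_*\le D|g|$, and $\K$ has Euclidean diameter at most $D$.

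Every rate satisfies $\rho\ge\frac13$. Indeed, multiplying a unit functional that attains the diameter by random signs forces expected regret at least $\frac12\sqrt{N/2}$, by Khintchine's inequality.

We write $|v|_M=\sqrt{v^\top Mv}$. For symmetric matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm, and $Y_+$ is obtained from $Y$ by replacing its negative eigenvalues with zero.

\subsection*{Projections.}
Let $M\succ0$, and let $y'$ minimize $g^\top x+\half|x-y|_M^2$ over $\K$. For every $u\in\K$,
\begin{equation}\label{eq:opt}
 (g+M(y'-y))^\top(u-y')\ge0 ,
\end{equation}
which gives the usual inequality
\begin{equation}\label{eq:md}
 g^\top(y-u)\le\half|u-y|_M^2-\half|u-y'|_M^2+\half|g|_{M^{-1}}^2 .
\end{equation}
The following crude algorithm will play for us whenever the main algorithm is busy computing.

\begin{Prop}\label{prop:backup}
Given $T'$, there is an algorithm that uses $O(n)$ operations in each stage and has regret at most $D\sqrt{2\tau T'}$ on any sequence of at most $T'$ stages.
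\end{Prop}
\begin{proof}
Two copies of gradient descent take turns of $\tau$ stages. During its turn, a copy plays a fixed point $x$ and adds the subgradients there into a vector $v$. During the other copy's turn it computes the projection of $x-\eta v$. By \eqref{eq:md}, the total regret is at most $D^2/\eta+\frac\eta2\sum|v|^2\le D^2/\eta+\eta\tau T'/2$. Optimize $\eta$.
\end{proof}

\subsection*{The effect of a perturbation.}
A random perturbation can increase a convex cost, and it can leave $\K$. The next proposition shows that either effect reveals a direction in which the comparator is penalized.

\begin{Prop}\label{prop:cut}
Let $f$ be a cost function, $y\in\K$ and $w=y+\xi$. Let $x$ be the Euclidean projection of $w$ on $\K$, and let $\nu=(w-x)/|w-x|$, with $\nu=0$ if $w=x$. Put $g=\nabla f(y)$ and $a=\nabla f(x)+\nu-g$. Then $|a|\le3$, and for every $u\in\K$,
\[
 f(x)-f(u)\le (g+a)^\top\xi+g^\top(y-u)-\max\{0,\,a^\top(u-y)\} .
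\]
\end{Prop}
\begin{proof}
The vector $a$ is a sum of three vectors of length at most $1$. Let $h=g+a=\nabla f(x)+\nu$. We have $\nu^\top(x-u)\ge0$ by \eqref{eq:opt}, and $h^\top(w-x)\ge0$ because $|\nabla f(x)|\le1$. Hence
\[
 f(x)-f(u)\le h^\top(x-u)\le h^\top(w-u)=h^\top\xi+h^\top(y-u).
\]
Taking $u=y$ gives $f(x)-f(y)\le h^\top\xi$, so also $f(x)-f(u)\le h^\top\xi+g^\top(y-u)$. The claim is the smaller of these two bounds.
\end{proof}

\subsection*{Gaussian measures.}
The first fact is Tusn\'ady's inequality \cite{BM}, written for sums of signs.

\begin{Prop}\label{prop:tus}
Let $\phi$ be the nondecreasing function that carries the standard Gaussian law to the law of a sum of $m$ independent uniform signs. Then $|\phi(\zeta)-\sqrt m\,\zeta|\le2+\zeta^2/4$ for almost every $\zeta$.
\end{Prop}

The second says that if a shift of the mean is paid for out of the covariance, then its effect on expectations is linear up to a \emph{third}-order error.

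\begin{Prop}\label{prop:gauss}
Let $\pi=\mathcal N(b,C)$ and $\pi'=\mathcal N(b+z,\,C-zz^\top)$, where $C\succ0$ and $\alpha^2=z^\top C^{-1}z\le\frac12$. For every $F\in L^2(\pi)$,
\[
 \Big|\E_{\pi'}F-\E_\pi F-\E_\pi\big[F(\zeta)\,z^\top C^{-1}(\zeta-b)\big]\Big|\le O(\alpha^3)\,\sqrt{\E_\pi F^2},
\]
with an absolute implied constant.
\end{Prop}
\begin{proof}
Assume $\alpha>0$. Under $\pi$, the variable $\omega=z^\top C^{-1}(\zeta-b)/\alpha$ is standard Gaussian. In the coordinates $C^{-1/2}(\zeta-b)$ the two laws differ in one direction only. So $\ell=d\pi'/d\pi$ is the ratio of the densities of $\mathcal N(\alpha,1-\alpha^2)$ and $\mathcal N(0,1)$ at $\omega$. We have $\E_\pi\ell=1$ and $\E_\pi[\ell\omega]=\alpha$. A Gaussian integral then gives
\[
 \E_\pi(\ell-1-\alpha\omega)^2=\E_\pi\ell^2-1-\alpha^2
 =\frac{e^{\alpha^2/(1+\alpha^2)}}{\sqrt{1-\alpha^4}}-1-\alpha^2=\tfrac23\alpha^6+O(\alpha^8).
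\]
Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Algorithm and regret bounds}\label{sec:main}

\subsection{The algorithm and its guarantee.}

Stages are grouped into \emph{blocks} of length $B$, and blocks into \emph{epochs}. Within an epoch the player imitates the iteration $x\leftarrow x-\Lambda g/\sqrt T$, started at a center $c$. This is a step of the kind used in \cite{HM}, with a frozen matrix. Since it is linear in the gradients, it can be sampled in $O(n)$ time.

Each epoch is summarized by a vector $d$, which plays the role of its total gradient divided by $\sqrt T$. The matrix $\Lambda$ is a bet that these vectors vary more than they would if the gradients had random signs. If the bet wins, the profit pays for finishing the game with a Euclidean algorithm. Otherwise the vectors $d$ can be tracked by the mean of a random walk whose steps are legal inputs for $\A$. The centers $c$ are chosen to reproduce the average cost of $\A$ on that walk.

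\paragraph{Parameters.}
Let $1/\eps\ge100$ be an integer, and set
\begin{gather*}
 s=\frac{\eps}{nD^2},\qquad \delta=\frac{\eps^2s^2}{D},\qquad \kappa=\frac{4D}{s^2},\qquad
 k=\frac{1+2\eps}{\delta^2},\qquad N_0=\frac{k}{\eps^2\delta^2},\qquad m=\Big\lfloor\frac Nk\Big\rfloor,\\
 Q=\frac{2nN^2}{s\eps^2\delta^2},\qquad B=\Big(\frac{D\tau}{\eps}\Big)^2,\qquad
 p=\frac{9D}{s\sqrt T},\qquad r=nB\sqrt p .
\end{gather*}

\paragraph{Idle stages.}
Computation between blocks is spread over additional \emph{idle} stages, at $O(n)$ operations each. All idle stages are played by a single copy of the algorithm of Proposition~\ref{prop:backup}. We round $T$ up to a multiple of $B$ and plan for $T/B$ blocks. The real game ends before this plan is complete. In the analysis we continue it with zero costs, which does not change the regret.

\begin{algorithm}[H]
\caption{Epoch$(c,\Lambda)$}\label{alg:epoch}
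\begin{algorithmic}[1]
\STATE Set $M=\sqrt T\Lambda^{-1}$ and $y=\argmin_{x\in\K}|x-c|_M$. Throughout, $d$ denotes $\Lambda^{-1}(c-y)$.
\FOR{each block of the epoch}
\STATE Factor $M^{-1}=\sum_{i=1}^nq_iq_i^\top$ and set $v=0$.
\STATE For $i\le n$ and $\sigma=\pm1$, compute the projection $x_{i\sigma}$ of $y+\sigma rq_i$ and its normal $\nu_{i\sigma}$, as in Proposition~\ref{prop:cut}. Set $a_{i\sigma}=0$.
\FOR{each of the $B$ stages $t$ of the block}
\STATE Draw $i$ uniformly, and then $\sigma$ with probability $\half(1-\sigma n\,q_i^\top v/r)$. Play $x_t=x_{i\sigma}$.
\STATE Store $g_t=\nabla f_t(y)$. Add $g_t$ to $v$, and add $\nabla f_t(x_t)+\nu_{i\sigma}-g_t$ to $a_{i\sigma}$.
\ENDFOR
\STATE Let $a$ be a vector $a_{i\sigma}$ of largest norm $|\cdot|_{M^{-1}}$. Set $M\leftarrow M+aa^\top/(3BD)$.
\STATE Set $y\leftarrow\argmin_{x\in\K}\{(v+a/2)^\top x+\half|x-y|_M^2\}$.
\ENDFOR
\end{algorithmic}
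\end{algorithm}

\paragraph{Simulating $\A$.}
We keep an $n\times k$ matrix $\Gamma$ with columns $\delta\gamma_1,\ldots,\delta\gamma_k$, where $\|\gamma_i\|_*\le1$. Initially the list $(\gamma_i)$ begins with $\eps/(n\delta^2)$ copies of $e_j/D$ for each coordinate vector $e_j$. The remaining $(1+\eps)/\delta^2$ columns are \emph{vacant} and equal to zero. Thus initially $\Gamma\Gamma^\top=sI$.

For $\zeta\in\reals^k$, consider the following experiment. For $i=1,\ldots,k$ in turn, draw a uniformly random string of $m$ signs with sum $\phi(\zeta_i)$, and give $\A$ the corresponding $m$ cost vectors $\pm\gamma_i$. Pad the sequence with zeros to length $N$. Let $X$ be the total cost of $\A$ multiplied by $\delta/\sqrt m$.

\begin{algorithm}[H]
\caption{Linear-time simulation of $\A$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $b=0\in\reals^k$, $C=I_k$ and $Y=0\in\reals^{n\times n}$. Throughout, $S=sI-Y$ and $\Psi=\kappa\|Y_+\|_F^2+\eps s|b|^2$.
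\WHILE{$\Psi<D$, some column is vacant, and blocks remain}
\STATE Let $\hat c$ be the average of $X\,S^{-1}\Gamma(\zeta-b)$ over $Q$ independent experiments with $\zeta\sim\mathcal N(b,C)$.
\STATE Start Epoch$(c,\Lambda)$ with $c=\hat c-2\eps s\,S^{-1}\Gamma Cb$ and $\Lambda=4\kappa Y_++\eps I$.
\STATE If $|d|\ge\delta$ before the first block, end the epoch and rescale $d$ to length $\delta$.
\STATE Otherwise run blocks, \emph{marking} each one upon completion independently with probability $B/(\delta^2T)$. End the epoch when a block is marked, or $|d|\ge\delta$, or no blocks remain.
\STATE Set $z=C\Gamma^\top S^{-1}d$, \ $b\leftarrow b+z$, \ $C\leftarrow C-zz^\top$.
\STATE If a block was marked, let $\gamma$ be a uniformly random one of its vectors $g_t$, and fill the first vacant column with $\delta\gamma$. Otherwise let $\gamma=0$.
\STATE Set $Y\leftarrow Y+U$, where $U=dd^\top-\delta^2\gamma\gamma^\top$.
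\ENDWHILE
\STATE Run all remaining blocks in Epoch$(0,DI)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose $\A$ has rate $\rho$ at some horizon $N\ge N_0$. There is a number $T_0$, polynomial in $n,D,\tau,\tau_\A,N$ and $1/\eps$, with the following property. For every $T\ge T_0$, Algorithm~\ref{alg:main} plays only points of $\K$, performs $O(n)$ operations in every stage, and against every adversary satisfies
\[
 \E R_T\le(1+O(\eps))\,\rho\,G\Delta\sqrt T .
\]
The implied constants are absolute.
\end{theorem}

Note that $N_0=O(n^8D^{20}\eps^{-18})$. If $\A$ runs in polynomial time and has rate $\rho$ at all horizons, we take $N=N_0$. For $T<T_0$, playing a fixed point has regret at most $G\Delta T_0$.

To specify $T_0$, let $\tau'$ bound the number of operations needed to open and close one epoch, including the experiments and the initialization. It is polynomial in the listed parameters and independent of $T$. Put
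\[
 \mathcal E=8n^2B\sqrt{nDpT\ln(1+T)} ,
\]
which grows like $T^{1/4}\sqrt{\ln T}$. We choose $T_0$ so that all $T\ge T_0$ satisfy
\begin{equation}\label{eq:T}
 3Bp\le\eps\delta,\qquad B\le\delta^2T,\qquad 4\mathcal E/\delta^2\le\eps\sqrt T,\qquad 4\tau'/\delta^2\le\tau T/B .
\end{equation}
Below, the index $j$ runs over the iterations of the while loop, and $\alpha_j^2=d_j^\top S_j^{-1}d_j$, where $S_j$ is the value of $S$ at the start of iteration $j$.

\subsection{Validity and running time.}

\begin{Prop}\label{prop:valid}
The algorithm is well defined, and the following hold.
\begin{enumerate}
\item[(i)] In every iteration $S_j\succeq\frac s2I$, and in every epoch $\eps I\preceq\Lambda\preceq\frac{9D}sI$ and $M^{-1}\preceq pI$.
\item[(ii)] $|d_j|\le2\delta$ and $\sum_j|d_j|^2\le2$. Hence $\alpha_j^2\le8\delta^2/s\le\frac12$ and $\sum_j\alpha_j^2\le4/s$.
\item[(iii)] There are at most $4/\delta^2$ epochs.
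\item[(iv)] Between iterations, $\Gamma b$ is the sum of the preceding vectors $d_j$, $\Gamma C\Gamma^\top=S$, and $0\prec C\preceq I$. Under $\mathcal N(b,C)$, the coordinates of vacant columns are standard Gaussian and independent of all other coordinates.
\end{enumerate}
\end{Prop}
\begin{proof}
(i) The condition $\Psi<D$ gives $\|Y_+\|_F<s/2$, which implies the bounds on $S_j$ and $\Lambda$. The matrix $M$ only increases during an epoch, so $M^{-1}\preceq\Lambda/\sqrt T\preceq pI$. In particular $n|q_i^\top v|\le n\sqrt p\,B=r$, so the sign probabilities are valid. The marking probability is at most $1$ by \eqref{eq:T}.

(ii) In a block, $|v|\le B$ and $|a|\le3B$. By \eqref{eq:opt} with $u=y$, the point $y$ moves by at most $p|v+a/2|\le\frac52Bp$. Thus $d$ moves by at most $\frac52Bp/\eps\le\delta$, and $|d_j|\le2\delta$. At the start of any iteration, the preceding iterations satisfy
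\[
 \sum|d_j|^2=\tr Y+\delta^2\sum|\gamma|^2\le ns/2+1+\eps .
\]
The current iteration adds at most $4\delta^2$, so the sum never exceeds $2$.

(iii) At most $2/\delta^2$ iterations have $|d_j|\ge\delta$, and at most $(1+\eps)/\delta^2$ have a marked block. There are at most two other epochs.

(iv) These statements hold initially. If they hold before an iteration, then $\Gamma z=d$ and $z^\top C^{-1}z=\alpha_j^2<1$, and $z$ vanishes on the vacant coordinates. So updating $b$ and $C$ adds $d$ to $\Gamma b$, subtracts $dd^\top$ from $\Gamma C\Gamma^\top$, and keeps $C$ positive definite. Filling a vacant column leaves $\Gamma b$ unchanged and adds $\delta^2\gamma\gamma^\top$ to $\Gamma C\Gamma^\top$.
\end{proof}

\begin{Cor}\label{cor:time}
Every stage takes $O(n)$ operations, and the regret over the idle stages is at most $2\eps\sqrt T$.
\end{Cor}
\begin{proof}
A stage inside a block needs one inner product and a constant number of vector additions and copies. The remaining work for a block consists of $2n+1$ quadratic minimizations and $O(n^3)$ further operations, and fits into $\tau$ idle stages. By Proposition~\ref{prop:valid} and \eqref{eq:T}, there are at most $T'=2\tau T/B$ idle stages in all. Proposition~\ref{prop:backup} bounds their regret by $2D\tau\sqrt{T/B}=2\eps\sqrt T$.
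\end{proof}

\subsection{A bound for one epoch.}

For a stage $t$ inside a block, let $\xi_t=\sigma rq_i$ be the perturbation drawn, and let $v_t$ be the value of $v$ before the stage. Conditionally on the past and on $f_t$, the mean of $\xi_t$ is $-\sum_iq_iq_i^\top v_t=-M^{-1}v_t$. The vector $g_t=\nabla f_t(y)$ does not depend on the draw. Hence
\[
 Z_t=g_t^\top(\xi_t+M^{-1}v_t)
\]
is a bounded martingale difference.

\begin{Prop}\label{prop:epoch}
Consider an epoch with final vector $d$. For every $u\in\K$, with sums over its stages,
\[
 \sum_t[f_t(x_t)-f_t(u)]\le\sqrt T\Big[d^\top(c-u)-\half d^\top\Lambda d+\frac1{2T}\sum_tg_t^\top\Lambda g_t\Big]+\sum_tZ_t+\mathcal E .
\]
\end{Prop}
\begin{proof}
Consider a block that changes $(y,M)$ into $(y',M')$. Let $a_t$ be the vector added to $a_{i\sigma}$ in stage $t$. We sum Proposition~\ref{prop:cut} over the block, using three estimates. First, expanding $|v|^2_{M^{-1}}$ for the final value of $v$ gives
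\[
 \sum_tg_t^\top\xi_t=\sum_tZ_t-\half|v|_{M^{-1}}^2+\half\sum_t|g_t|_{M^{-1}}^2 .
\]
Second, $|q_i|_M=1$, so the choice of $a$ gives
\[
 \sum_ta_t^\top\xi_t=\sum_{i,\sigma}\sigma r\,a_{i\sigma}^\top q_i\le2nr|a|_{M^{-1}} .
\]
Third, $a$ is the sum of some of the $a_t$, and $\lambda=a^\top(u-y)$ satisfies $|\lambda|\le3BD$. Hence
\[
 \sum_t\max\{0,a_t^\top(u-y)\}\ge\max\{0,\lambda\}\ge\frac\lambda2+\frac{\lambda^2}{6BD}.
\]
The terms involving $u$ therefore total at most $(v+a/2)^\top(y-u)-\lambda^2/(6BD)$. By \eqref{eq:md} and the definition of $M'$, this is at most
\[
 \half|u-y|_M^2-\half|u-y'|_{M'}^2+\half|v+a/2|_{M^{-1}}^2 .
\]
Since $|v|_{M^{-1}}\le B\sqrt p$ and $|a|_{M^{-1}}\le3B\sqrt p$, we have $\half|v+a/2|_{M^{-1}}^2-\half|v|_{M^{-1}}^2\le B\sqrt p\,|a|_{M^{-1}}$. So the regret of the block against $u$ is at most
\begin{equation}\label{eq:block}
 \half|u-y|_M^2-\half|u-y'|_{M'}^2+\frac1{2\sqrt T}\sum_tg_t^\top\Lambda g_t+\sum_tZ_t+3n^2B\sqrt p\,|a|_{M^{-1}} .
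\end{equation}

We now sum over the blocks. Let $M_0=\sqrt T\Lambda^{-1}$. The first $y$ is the $M_0$-projection of $c$, the last $y$ is $c-\Lambda d$, and always $M\succeq M_0$. So the distance terms total at most
\[
 \half|u-c|_{M_0}^2-\half|u-c+\Lambda d|_{M_0}^2=\sqrt T\,\big[d^\top(c-u)-\half d^\top\Lambda d\big].
\]

For the last term of \eqref{eq:block}, let $\theta=|a|_{M^{-1}}^2/(3BD)\le3Bp/D\le1$. Then $\theta\le2\ln(1+\theta)=2\ln(\det M'/\det M)$. There are at most $T/B$ blocks, so the final matrix satisfies $M\preceq M_0+(3T/D)I\preceq(1+T)M_0$. Thus $\sum\theta\le2n\ln(1+T)$. By Cauchy--Schwarz, $\sum|a|_{M^{-1}}\le\sqrt{6nDT\ln(1+T)}$, and the last terms total at most $\mathcal E$.

Finally, suppose the epoch has no blocks and $d$ is rescaled by a factor $\mu\le1$. The left side is then zero. Multiplying the inequality by $\mu$ and using $\mu^2\le\mu$ proves it for the rescaled vector.
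\end{proof}

\subsection{A bound on the quadratic terms.}

\begin{Prop}\label{prop:quad}
When the loop ends, $\ -\half\sum_j\langle\Lambda_j,U_j\rangle\le-\kappa\|Y_+\|_F^2+2\eps$.
\end{Prop}
\begin{proof}
The quantity $\|Y_+\|_F$ is the distance from $Y$ to the negative semidefinite cone, and that cone contains $Y-Y_+$. Hence $\|(Y+U)_+\|_F^2\le\|Y_++U\|_F^2$. In each iteration this gives
\[
 -\half\langle\Lambda,U\rangle=-2\kappa\langle Y_+,U\rangle-\tfrac\eps2\tr U
 \le\kappa\big(\|Y_+\|_F^2-\|(Y+U)_+\|_F^2+\|U\|_F^2\big)+\tfrac\eps2\delta^2|\gamma|^2 .
\]
The last terms total at most $\eps$. Also $\|U\|_F^2\le|d|^4+\delta^4|\gamma|^4$, so Proposition~\ref{prop:valid} gives $\kappa\sum_j\|U_j\|_F^2\le10\kappa\delta^2\le\eps$.
\end{proof}

\subsection{A bound dependent on the given algorithm.}

For a state $(\Gamma,b,C)$, let $\E_\pi$ denote expectation over one experiment with $\zeta\sim\pi=\mathcal N(b,C)$. Put $W=\E_\pi X$, and at the start of an iteration put
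\[
 \bar c=\E_\pi\big[X\,S^{-1}\Gamma(\zeta-b)\big].
\]
We have $|X|\le N$ and $\E_\pi|S^{-1}\Gamma(\zeta-b)|^2=\tr S^{-1}\le2n/s$. So, conditionally on the state, the choice of $Q$ gives
\begin{equation}\label{eq:mc}
 \E|\hat c-\bar c|\le\eps\delta .
\end{equation}
To apply Proposition~\ref{prop:gauss} we need a bound on $X$ that does not depend on $N$ or $\delta$.

\begin{Prop}\label{prop:moment}
At the start of every iteration, $\E_\pi X^2\le5D/(\eps s)$.
\end{Prop}
\begin{proof}
Keep $\Gamma$ fixed and let $\pi_0=\mathcal N(0,I)$. Under $\pi_0$, the $km$ signs of the experiment are independent and uniform. Then $X$ is a sum of $km$ martingale differences bounded by $\delta/\sqrt m$. Since $k\delta^2\le2$, we get $\E_{\pi_0}e^{\lambda X}\le e^{\lambda^2}$ for all real $\lambda$. Averaging over $\lambda\sim\mathcal N(0,\frac14)$ gives $\E_{\pi_0}e^{X^2/8}\le\sqrt2$.

The rest of the experiment has the same conditional law given $\zeta$ under $\pi$ and $\pi_0$. So the variational formula for relative entropy yields $\E_\pi X^2/8\le\mathrm{KL}(\pi\|\pi_0)+\ln\sqrt2$. Iteration $j$ multiplies $\det C$ by $1-\alpha_j^2$, so $-\ln\det C\le2\sum_j\alpha_j^2\le8/s$. Since $C\preceq I$ and $\Psi<D$,
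\[
 \mathrm{KL}(\pi\|\pi_0)=\half\big(|b|^2+\tr C-k-\ln\det C\big)\le\frac D{2\eps s}+\frac4s .
\]
The claim follows from $\eps\le1/100$.
\end{proof}

\begin{Prop}\label{prop:linear}
When the loop ends, for every $u\in\K$,
\[
 \sum_jd_j^\top(c_j-u)\le(1+2\eps)\rho-\eps s|b|^2+2\delta\sum_j|\hat c_j-\bar c_j|+O(\eps).
\]
\end{Prop}
\begin{proof}
We first show that the centers $\bar c_j$ reproduce $W$. Initially $W=0$, because all signs are independent and uniform. Filling a vacant column does not change $W$. Indeed, the earlier costs are unaffected and the later ones are zero. By Proposition~\ref{prop:valid}(iv), each of the $m$ signs of this column is uniform and independent of everything that precedes it.

It remains to consider the update of $b$ and $C$. We have $z^\top C^{-1}(\zeta-b)=d^\top S^{-1}\Gamma(\zeta-b)$. Apply Proposition~\ref{prop:gauss} to $F(\zeta)=\E[X\mid\zeta]$ and use Proposition~\ref{prop:moment}. This shows that iteration $j$ changes $W$ by $d_j^\top\bar c_j$, up to an error $O(\alpha_j^3\sqrt{D/(\eps s)}\,)$. By Proposition~\ref{prop:valid}(ii), $\sum_j\alpha_j^3=O(\delta s^{-3/2})$. So the final value of $W$ satisfies
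\begin{equation}\label{eq:hedge}
 \sum_jd_j^\top\bar c_j\le W+O\big(\delta s^{-2}\sqrt{D/\eps}\,\big)= W+O(\eps).
\end{equation}

Next we use the guarantee of $\A$ in the final state. The input sequence of an experiment is independent of the random choices of $\A$. Hence
\[
 W-\frac\delta{\sqrt m}\sum_{i=1}^k u^\top\gamma_i\ \E_\pi\phi(\zeta_i)\le\rho\,\delta\sqrt{N/m}\le\rho\sqrt{(1+2\eps)(1+1/m)}\le(1+2\eps)\rho .
\]
The last update has $|z|\le\alpha_j\le1$, so $|b|^2\le(\sqrt{D/(\eps s)}+1)^2\le k$ and $\E_\pi|\zeta|^2\le2k$. Also $|u^\top\gamma_i|\le1$ and $m\ge(\eps\delta)^{-2}$. By Proposition~\ref{prop:tus}, replacing $\phi(\zeta_i)$ with $\sqrt m\,\zeta_i$ therefore changes the left side by at most $\frac52k\delta/\sqrt m\le3\eps$. Since $\Gamma b=\sum_jd_j$, we obtain
\begin{equation}\label{eq:terminal}
 W-\sum_jd_j^\top u\le(1+2\eps)\rho+3\eps .
\end{equation}

Finally, in iteration $j$ we have $|z|^2\le\alpha_j^2$ and
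\[
 d^\top(c-\hat c)=-2\eps s\,b^\top z=-\eps s\big(|b+z|^2-|b|^2\big)+\eps s|z|^2 .
\]
These terms total at most $-\eps s|b|^2+4\eps$, with $b$ at its final value. Add this to \eqref{eq:hedge} and \eqref{eq:terminal}, and use $d_j^\top(\hat c_j-\bar c_j)\le2\delta|\hat c_j-\bar c_j|$.
\end{proof}

\subsection{The final regret bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every point played lies in $\K$ by construction, and the running time is given by Corollary~\ref{cor:time}. For the regret, define
\[
 V=\half\sum_j\Big[\frac1T\sum_{t\text{ in epoch }j}g_t^\top\Lambda_jg_t-\delta^2\gamma^\top\Lambda_j\gamma\Big],
\]
where $\gamma$ is the vector selected in iteration $j$. Conditionally on a completed block of the loop, each of its stages is selected with probability $1/(\delta^2T)$. So $V$ is a sum over blocks of bounded martingale differences, and $\E V=0$.

The brackets in Proposition~\ref{prop:epoch}, summed over the epochs of the loop, equal
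\[
 \sum_jd_j^\top(c_j-u)-\half\sum_j\langle\Lambda_j,U_j\rangle+V .
\]
Let $\chi=1$ if blocks remain after the loop, and $\chi=0$ otherwise. If $\chi=1$, the bracket for Epoch$(0,DI)$ is at most $|u|^2/(2D)+D/2\le D$. By \eqref{eq:T}, the terms $\mathcal E$ of all epochs total at most $\eps\sqrt T$. Propositions~\ref{prop:quad} and~\ref{prop:linear} and Corollary~\ref{cor:time} now give a bound that does not depend on $u$:
\[
 \frac{R_T}{\sqrt T}\le(1+2\eps)\rho+O(\eps)+(D\chi-\Psi)+2\delta\sum_j|\hat c_j-\bar c_j|+V+\frac1{\sqrt T}\sum_tZ_t .
\]

The last two terms have mean zero. By \eqref{eq:mc} and Proposition~\ref{prop:valid}(iii), the preceding term has mean at most $8\eps$. The term $D\chi-\Psi$ is at most $D$. It can be positive only if the loop ran out of vacant columns, which requires $(1+\eps)/\delta^2$ marked blocks. The number of marked blocks is dominated by a binomial variable of mean $1/\delta^2$. By Chebyshev's inequality, this event has probability at most $\delta^2/\eps^2\le\eps/D$.

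Hence $\E R_T\le((1+2\eps)\rho+O(\eps))\sqrt T$. Rounding $T$ up increased it by a factor of at most $1+\delta^2$. Since $\rho\ge\frac13$, the theorem follows.
\end{proof}

Taking $\A$ to be online gradient descent gives regret $(1+O(\eps))G\Delta\sqrt T$ in the Euclidean setting of \cite{HM}. The time per stage is $O(n)$, whatever the number of constraints. One may equally take $\A$ to be matrix multiplicative weights, a perturbed leader, or mirror descent with any efficiently computable regularizer. One may even take an optimal algorithm, at the price of a threshold that need not be polynomial.

\begin{Cor}
Fix $\K$ and the norm, and let $R^*(T)$ be the minimax expected regret with no restriction on running time. For every $\eps>0$ and all sufficiently large $T$, expected regret $(1+\eps)R^*(T)$ is attainable with $O(n)$ operations in every stage.
\end{Cor}
\begin{proof}
Let $\rho^*=\liminf R^*(N)/\sqrt N\in[\frac13,D]$. Choose $N\ge N_0$ with $R^*(N)+2\le(1+\eps)\rho^*\sqrt N$, and an algorithm with regret at most $R^*(N)+1$. On linear costs, replace its moves by their expectations. Round its inputs to a finite net of the dual ball, fine enough to add at most $1$ to the regret. The result is a finite table of rate $(1+\eps)\rho^*$, to which Theorem~\ref{thm:main} applies. For large $T$ we have $R^*(T)\ge(1-\eps)\rho^*\sqrt T$. Rescale $\eps$.
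\end{proof}

A standard reduction gives adaptivity.

\begin{Cor}
Under the assumptions of Theorem~\ref{thm:main}, there is an algorithm that uses $O(n\log T)$ operations and $O(\log T)$ values and subgradients in every stage, and whose expected regret on every interval $I$ of stages is
\[
 O\Big(G\Delta\big[(\rho+\sqrt{\log T}\,)\sqrt{|I|}+T_0\big]\Big).
\]
\end{Cor}
\begin{proof}
Run a copy of Algorithm~\ref{alg:main} on each dyadic interval, playing $0$ on those shorter than $T_0$. For costs in $[0,1]$, the method of \cite{JOWW} weights the $O(\log T)$ active copies in $O(\log T)$ time per stage. On each dyadic interval $J$, its weighted cost exceeds that of the copy for $J$ by $O(\sqrt{|J|\log T})$. Apply it to the costs $\half(1+f_t(x)-f_t(0))$ and play the weighted average of the copies' points. Every interval is a disjoint union of dyadic intervals, at most two of each length. Sum the bounds over this decomposition.
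\end{proof}

\paragraph{Remark.}
Exact minimization is not needed. Truncate $\hat c$ to the ball of radius $T$, which contains $\bar c$ and so only reduces the error. Then all vectors and matrices in the minimizations, and the inverses of the matrices, have norm $T^{O(1)}$. Suppose the routine returns a point of $\K$ within distance $T^{-c_0}$ of the minimizer, for a large absolute constant $c_0$. Define the normals by $\nu=(w-x)/\max\{|w-x|,1/T\}$. Each use of \eqref{eq:md} or Proposition~\ref{prop:cut} then acquires an error $O(1/T)$, and the estimate of the movement of $d$ has enough slack. The regret bound changes by $O(1)$.

Given a $\vartheta$-self-concordant barrier and a point near its center, this accuracy is reached in $O(\sqrt\vartheta\log(\vartheta T))$ Newton steps \cite{NN}. The resulting factor $\log T$ in $\tau$ leaves $T_0$ polynomial.

\section{Deterministic algorithms}

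The algorithm of \cite{HM} is deterministic and applies a matrix to a vector in every stage. We show that any deterministic algorithm with optimal regret must in effect do the same, even on an ellipsoid. Online matrix-vector multiplication was proposed as a source of lower bounds in \cite{HKNS} and was reduced to online projection in \cite{JPW}. Here the products must be extracted from a regret guarantee alone. The potential below resembles the one in \cite{CYLK}. The notation of this section is independent of Section~\ref{sec:main}.

\begin{theorem}\label{thm:det}
Let $n\ge2$, $A\in\{0,1\}^{n\times n}$, $\rho\ge1$, $T\ge2400\rho^2$ and $H=4\rho\sqrt T$. Define
\[
 \K_A=\big\{(z,z')\in\reals^{2n}:\ |z|^2+(100n^2H)^2\,|z'-Az/n|^2\le1\big\}.
\]
Suppose a deterministic algorithm has regret at most $\rho\sqrt T$ on $\K_A$ for linear costs of Euclidean norm at most $1$, and total running time $\tau T$, where $\tau\ge n$. Then $m$ vectors in $\{0,1\}^n$, presented one at a time, can be multiplied by $A$ exactly in total time $O(\tau T+m\tau\rho^2\log n)$.
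\end{theorem}
\begin{proof}
Put $R=\rho\sqrt T$ and $\theta=7\rho^2$. We use the costs $-g_t^\top z$. If the algorithm plays $(z_t,z_t')$, let $y_t=Hz_t$. By feasibility, $nHz_t'$ is within $1/(100n)$ of $Ay_t$. Since the algorithm is deterministic, we may choose $g_t$ after seeing $y_t$. Define
\[
 L_t=\sum_{i<t}g_i,\qquad \Phi_t=\half|L_t|^2-\sum_{i<t}g_i^\top y_i .
\]
The regret bound holds on every prefix, because the remaining costs could be zero. Thus $|L_t|-\sum_{i<t}g_i^\top z_i\le R$, which gives $\Phi_t\le\half(|L_t|-H)^2-4R^2$. We end a run after $T$ stages, or as soon as $|L_t|\ge H$. In both cases, if $t$ stages were played, the final potential satisfies
\begin{equation}\label{eq:phi}
 \Phi\le\theta t-3R^2 .
\end{equation}

A run consists of phases. Each phase receives a unit vector $q$ and has two parts. In the first part, while $|L_t-y_t|>\theta$, let $g_t$ be the unit vector along $L_t-y_t$. Each such stage increases $\Phi$ by at least $\theta$.

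The second part starts at the first stage $t_0$ with $|L_{t_0}-y_{t_0}|\le\theta$. Write $e=y_t-y_{t_0}$ and, when $e\ne0$, $\hat e=e/|e|$.
\begin{itemize}
\item If $|e|<\theta$, take $g_t=q$.
\item If $|e|\ge\theta$ and $q^\top\hat e<\frac12$, take $g_t=(q-\hat e)/2$.
\item Otherwise output $\hat e$ and end the phase. The next phase starts in the same stage.
\end{itemize}
In the first two cases $|g_t|\le1$, $g_t^\top q\ge\frac14$ and $g_t^\top e\le\theta$. So $j$ stages of the second part change $\Phi$ by
\[
 \half\Big|\sum g_t\Big|^2+\sum g_t^\top(L_{t_0}-y_t)\ \ge\ \frac{j^2}{32}-2\theta j\ \ge\ \theta j-72\theta^2 .
\]
By \eqref{eq:phi}, a run contains at least $3R^2/(72\theta^2)=T/(1176\rho^2)$ phases. All but the last are completed, so the run produces at least $T/(2400\rho^2)$ outputs, in time $O(\tau T)$. When a run ends, we restart the algorithm and repeat the unfinished phase.

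Each output $\hat e$ satisfies $q^\top\hat e\ge\frac12$, and we know $A\hat e$ to within $2/(100n\theta)\le1/(350n)$. To multiply a vector by $A$, use it as the initial residual $w$. Run a phase with $q=w/|w|$, subtract $(w^\top\hat e)\hat e$ from $w$, and repeat. Each repetition multiplies $|w|$ by at most $\sqrt3/2$. After $O(\log n)$ repetitions $|w|\le1/(4n)$, so $|Aw|\le\frac14$. The coefficients $w^\top\hat e$ total at most $8\sqrt n$. Hence the same combination of the approximate products $A\hat e$ is at distance less than $\frac12$ from the required integer vector, and rounding recovers it.
\end{proof}

\paragraph{Remark.}
The ellipsoid $\K_A$ has bounded diameter and an explicit barrier. A deterministic version of Theorem~\ref{thm:main} would therefore give $\rho=O(1)$ and $\tau=O(n)$ with $T$ polynomial in $n$. Every dense $0/1$ matrix could then be multiplied by vectors online in $O(n\log n)$ amortized time per vector. We know of no method approaching this speed.

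\end{document}
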